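# Reifying the iterated failed literal rule in one pass requires nearly quartic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit resolution can simulate the failed literal rule on a reified formula made of layers, so that one pass over the clauses performs the whole simulation. For a 4-CNF formula of size $N$, applying the rule until nothing changes can be simulated in this way with size $O(N^4)$. We construct 4-CNF formulae for which every one-pass simulation has size at least $N^4/(\log N)^{O(1)}$, whatever its clauses and auxiliary variables. When probes are nested to a fixed depth $d$, the optimal exponent is $2d+2$. The same lower bound holds for acyclic monotone circuits. For simulations that are not limited to one pass, it holds for the product of the size and the number of propagation steps.

## 1 Introduction

### 1.1 Unit resolution in one pass

The *size* of a CNF formula is its number of literal occurrences. Clauses are nonempty. A set of literals is *contradictory* if it contains two opposite literals, and is a *partial assignment* otherwise. A clause *yields* its literal $l$ from a set $U$ if $U$ contains the opposites of all its other literals. A *step* of unit resolution adds to $U$ every literal that some clause yields from $U$.

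Suppose that the formula is written as a list of clauses, where repetitions are allowed and count towards the size. A *pass* visits the clauses in order and adds to $U$ what each one yields from the current $U$. For example, starting from $\{a\}$, a pass over $(\overline a\vee b),(\overline b\vee c)$ derives $b$ and $c$. A pass in the opposite order derives only $b$.

Bailleux [1] associates with a formula $\sigma$ a *reified counterpart*, on which unit resolution sets an output variable exactly when it would find a contradiction in $\sigma$. There is one layer of clauses for each step, and each layer reads only the previous one, so a single pass is enough. If $\sigma$ has size $N$ and clauses of bounded length, the counterpart has size $O(N^2)$.

### 1.2 The iterated failed literal rule

To *probe* a literal $l$ is to assume it and run unit resolution. If a contradiction appears, $l$ *fails* and $\overline l$ is inferred. One failure can cause another. In

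$$(a\vee b)\wedge(a\vee\overline b)\wedge(\overline a\vee c\vee e)\wedge(\overline a\vee c\vee\overline e),$$

the literal $\overline c$ fails only after $a$ has been inferred from the failure of $\overline a$. The rule is therefore applied until nothing changes.

Probes can also be nested, as in Kullmann's hierarchy [2]. For a set $\alpha$ of literals, let $\mathrm{cl}_d(\alpha)$ be the least set $A\supseteq\alpha$ such that:

- $A$ contains every literal that a clause of $\sigma$ yields from $A$;
- if $d\ge1$ and $\mathrm{cl}_{d-1}(A\cup\{l\})$ is contradictory, then $\overline l\in A$.

We say that *level $d$ refutes $\alpha$* if $\mathrm{cl}_d(\alpha)$ is contradictory. Level 0 is unit resolution, and level 1 is the iterated failed literal rule.

### 1.3 Contribution

In [1], one reified counterpart simulates one probe. Level 1 needs $O(N)$ rounds of $O(N)$ probes, which gives a one-pass formula of size $O(N^4)$. We show that this is optimal up to logarithmic factors.

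A procedure is *correct for level $d$ on $\sigma$* if, given a partial assignment $\alpha$ of the variables of $\sigma$, it accepts when level $d$ refutes $\alpha$ and rejects when $\sigma\wedge\alpha$ is satisfiable. Nothing is required in the remaining cases.

Let $\psi$ be any CNF formula, with any auxiliary variables and possibly an output literal. Start from $U=\alpha$, and accept if $U$ becomes contradictory or receives the output literal.

- $\psi$ is a *one-pass simulation* if one pass over $\psi$ is a correct procedure.
- $\psi$ is a *simulation in $T$ steps*, where $T\ge1$, if running unit resolution to the end is a correct procedure and every refuted $\alpha$ is accepted within $T$ steps.

We also consider *monotone circuits*. These are acyclic, with binary $\wedge$ and $\vee$ gates, constants, and inputs "$l\in\alpha$". Their size is their number of nodes.

**Theorem.** *Fix $d\ge0$, and let $B=N^{2d+2}/(\log N)^{27(d+1)}$.*

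1. *On every 4-CNF formula of size at most $N$, level $d$ has a one-pass simulation of size $O(N^{2d+2})$. It also has a simulation of size $O(N^{d+1})$ in $O(N^{d+1})$ steps.*
2. *For every large $N$, there is an explicit 4-CNF formula of size at most $N$ on which, for level $d$:*
   - *every correct monotone circuit has size $\Omega(B)$;*
   - *every one-pass simulation has size $\Omega(B)$;*
   - *every simulation of size $S$ in $T$ steps satisfies $ST=\Omega(B)$.*

Logarithms are in base 2, and implied constants may depend on $d$.

Part 1 combines known ideas. Besides [1], Bessiere, Katsirelos, Narodytska and Walsh [3] simulate probes by copies of a formula, and relate unit resolution to monotone circuits up to polynomial factors. Reification without layers is the implicational dual rail encoding; see [4].

Part 2 is the contribution. The closest lower bounds that we know in the literature concern other resources. Järvisalo and Korhonen [5] show that finding a failed literal takes nearly quadratic time, assuming the strong exponential time hypothesis. Berkholz [6] determines the number of nested propagation steps of $k$-consistency. Göös, Maystre, Risse and Sokolov [7] and de Rezende, Fleming, Janett, Nordström and Pang [8] show that small monotone circuits can require superlinear depth.

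By part 1, an argument that also applies to circuits with feedback cannot prove more than $O(N^2)$ at level 1. The fusion method is such an argument [9]. Our proof therefore has to use the order of the gates. The classical separations between circuits with and without feedback, due to Rivest [10] and to Riedel and Bruck [11], are by constant factors.

The proof borrows several ideas. The formula combines a least number principle (compare [12]) with a counter (compare [6]). Section 2.5 adapts Razborov's approximation method [13] and the lifting arguments of [14, 15]. The feature we need is that a single list, of length linear in the circuit size, serves many subformulae at once. Section 2.6 extends the quadratic bound for words containing all permutations [16]. Eppstein [17] used random orders in a similar way against non-adaptive shortest path algorithms.

## 2 The size of reified formulae

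### 2.1 Reified probes

For each sequence $\lambda$ of at most $d$ literals of $\sigma$, introduce a variable $o_\lambda$, and a variable $[l]_\lambda$ for each literal $l$. The sequence $\lambda$ lists the probes in progress. Written as implications, the clauses are:

- the *injection clauses* $l\to[l]_\emptyset$;
- the *deduction clauses* $\bigwedge_{l'\in C\setminus\{l\}}[\overline{l'}]_\lambda\to[l]_\lambda$, for $l\in C\in\sigma$;
- the *conflict clauses* $[l]_\lambda\wedge[\overline l]_\lambda\to o_\lambda$;
- for $|\lambda|<d$, the *probe clauses* $([l]_{\lambda l})$, $\;[l']_\lambda\to[l']_{\lambda l}$ and $o_{\lambda l}\to[\overline l]_\lambda$.

The output is $o_\emptyset$. Unit resolution derives only positive literals on the new variables.

Let $D_\lambda$ be the set of $l$ for which $[l]_\lambda$ is eventually derived. By induction on $d-|\lambda|$, the set $D_\lambda$ satisfies both closure conditions of level $d-|\lambda|$. Indeed, $D_{\lambda l}$ contains $D_\lambda\cup\{l\}$, hence its closure at the level below, and if this closure is contradictory then $\overline l\in D_\lambda$. So $o_\emptyset$ is derived whenever level $d$ refutes $\alpha$.

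Conversely, put $A_\emptyset=\mathrm{cl}_d(\alpha)$ and $A_{\lambda l}=\mathrm{cl}_{d-|\lambda|-1}(A_\lambda\cup\{l\})$. By induction on the steps, $[l]_\lambda$ is derived only if $l\in A_\lambda$, and $o_\lambda$ only if $A_\lambda$ is contradictory. So the simulation is exact.

The formula has size $O(N^{d+1})$, and hence unit resolution ends within $O(N^{d+1})$ steps. Repeating the list of clauses that many times gives a one-pass simulation of size $O(N^{2d+2})$. This proves part 1.

### 2.2 From formulae to circuits

Given a simulation of size $S$ in $T$ steps, repeat its clauses $T$ times. One pass over the result derives at least what $T$ steps derive, and at most what unit resolution derives. This is a one-pass simulation of size $ST$.

A one-pass simulation of size $S$ gives a correct monotone circuit of size $O(S)$. Keep one node for each literal, telling whether it belongs to the current $U$. Visiting a clause of length $k$ updates $k$ such nodes, which takes at most $4k$ gates using prefix and suffix conjunctions. The final acceptance test takes $O(S)$ gates.

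It is therefore enough to prove part 2 for circuits.

### 2.3 The hard formula

We use the parameters

$$w=(2d+3)\lceil\log N\rceil,\qquad W=6w+1,\qquad \kappa=40w^3,\qquad m=8\kappa,$$

and a power of two $n$ with $4\le n\le N$, chosen at the end of this subsection. We write $[k]=\{1,\dots,k\}$.

**The graph.** We need a sparse graph in which $n$ stations can be visited in any order.

The Beneš network [18] has $n$ inputs, $n$ outputs and $4n\log n$ edges. It realizes every bijection from its inputs to its outputs by vertex-disjoint directed routes of $2\log n+1$ vertices each.

To this network add a source $\mathrm{in}$, a sink $\mathrm{out}$, and $n$ disjoint directed paths of $4w$ vertices, called *stations*. The first vertex of station $i$ receives edges from $\mathrm{in}$ and from output $i$. Its last vertex sends edges to $\mathrm{out}$ and to input $i$. The resulting graph $G$ has $O(nw)$ edges. Put

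$$q_i=(i-1)(4w+2\log n+1),\qquad L=q_n+4w+1.$$

For each permutation $\pi$ of $[n]$, route input $\pi(i)$ to output $\pi(i+1)$ for all $i<n$. This gives a simple path $Q(\pi)$ from $\mathrm{in}$, at position $0$, to $\mathrm{out}$, at position $L$. Station $\pi(i)$ occupies the positions $q_i+1,\dots,q_i+4w$.

**The host formula.** Call the members of $[W]$ *elements*. The formula $H$ has variables $x^j_v(a,b)$, said to be of level $j$, and variables $z_v(a,c,i)$, of level 0. Here $0\le j\le d$, $v$ is a vertex of $G$, $a,b,c$ are elements, and $0\le i\le W$.

For all elements $a,b$ and all levels $j$, it has the *boundary clauses*

$$x^d_{\mathrm{in}}(a,b),\qquad \neg x^j_{\mathrm{out}}(a,a). \tag{1}$$

For each edge $(u,v)$ and all $a,b,c$, it has the *call clauses* of each level $j\ge1$,

$$x^j_v(a,c)\ \vee\ \neg x^j_u(a,b)\ \vee\ x^{j-1}_{\mathrm{in}}(c,b), \tag{2}$$

and the *chain clauses* of level 0,

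$$\begin{gathered}
z_v(a,c,0),\qquad \neg z_v(a,c,W)\vee x^0_v(a,c),\\
\neg z_v(a,c,b-1)\vee\neg x^0_u(a,b)\vee z_v(a,c,b).
\end{gathered} \tag{3}$$

Given permutations $\boldsymbol\pi=(\pi_d,\dots,\pi_0)$, let $F_{\boldsymbol\pi}\subseteq H$ consist of the boundary clauses and, at each level $j$, the clauses of the edges of $Q(\pi_j)$. When $\boldsymbol\pi$ is fixed, we replace the subscript $v$ of a variable of level $j$ by the position $t$ of $v$ on $Q(\pi_j)$.

**Lemma 1.** *On $F_{\boldsymbol\pi}$, level $d$ refutes the empty assignment.*

*Proof.* We show by induction on $j$ that, for each $a$, level $j$ refutes any set containing $x^j_0(a,b)$ for all $b$.

Suppose that $x^j_{t-1}(a,b)$ has been derived for all $b$, and let $c$ be an element. If $j=0$, the chain clauses derive $x^0_t(a,c)$. If $j\ge1$, probe $\neg x^j_t(a,c)$. The call clauses yield $x^{j-1}_0(c,b)$ for all $b$, which level $j-1$ refutes. So $x^j_t(a,c)$ is derived in this case too.

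We eventually reach $x^j_L(a,a)$, contradicting (1). For $j=d$, the starting literals are given by (1). ∎

**The formula $\sigma$.** Let $V$ be the set of variables occurring in $H$, and make $m$ *copies* of each. A copy of a clause is obtained by replacing each of its variables by one of its copies. Give every copy $C'$ of every clause of $H$ a new *selector* variable $e_{C'}$, and put

$$\sigma=\bigwedge_{C'}(\neg e_{C'}\vee C').$$

We use two kinds of partial assignments. Both set some selectors to true and leave all other variables unassigned.

- For an assignment $y$ of all the copies, $\alpha_y$ selects the clauses that $y$ satisfies. The formula $\sigma\wedge\alpha_y$ is satisfiable.
- For $p:V\to[m]$ and $F\subseteq H$, $\alpha_{F,p}$ selects the copy of $F$ in which each variable $v$ is replaced by its copy number $p(v)$. By Lemma 1, level $d$ refutes every $\alpha_{F_{\boldsymbol\pi},p}$.

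The formula $H$ has $O(nw^4)$ clauses, so $\sigma$ has size at most $c_d\,nw^{13}$ for some constant $c_d\ge1$. Let $n$ be the largest power of two with $c_d\,nw^{13}\le N$. Then

$$n=\Omega(N/w^{13}),\qquad 2|V|m+1\le 2N+1\le2^w. \tag{4}$$

### 2.4 Measuring progress

A *potential* for $F\subseteq H$ is a map $\Phi$ from the partial assignments of $V$ to $\mathbb Z\cup\{-\infty\}$ with three properties.

- **(P1)** If $\rho'\subseteq\rho$, then $\Phi(\rho')\ge\Phi(\rho)$.
- **(P2)** If $\rho$ falsifies a clause of $F$, then $\Phi(\rho)<0$.
- **(P3)** If $|\rho|<3w$ and $\Phi(\rho)\ge1$, then any unassigned variable can be given a value that lowers $\Phi$ by at most 1.

Fix $\boldsymbol\pi$ and put $R=L^{d+1}$. We read $F_{\boldsymbol\pi}$ as the false claim that every element has a rank below $R$ and points to an element of smaller rank.

A *labelling* of a set $D$ of elements consists of ranks $r:D\to\{0,\dots,R-1\}$ and pointers $f:D\to[W]$, such that $r(f(c))<r(c)$ whenever $f(c)\in D$. Write $r_j(a)=\lfloor r(a)/L^j\rfloor$. For $a,b,c\in D$, the labelling gives values to variables as follows:

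$$\begin{aligned}
x^j_t(a,b)\text{ is true}&\iff r_j(b)\ge L\,r_{j+1}(a)+t,\\
z_t(a,c,i)\text{ is true}&\iff f(c)>i\ \text{ or }\ x^0_t(a,c)\text{ is true}.
\end{aligned} \tag{5}$$

We say that $x^j_t(a,b)$ *mentions* $a$ and $b$, and that $z_t(a,c,i)$ mentions $a$ and $c$.

Given $\rho$, ignore its variables that lie off the paths $Q(\pi_j)$, and let $D$ be the set of elements mentioned by the others. Define $\Phi(\rho)$ as the largest value of $\min_{a\in D}r(a)$ over the labellings of $D$ that agree with $\rho$. It is $R$ if $D$ is empty, and $-\infty$ if no labelling agrees with $\rho$.

**Lemma 2.** *$\Phi$ is a potential for $F_{\boldsymbol\pi}$.*

*Proof.* A restriction of a labelling is a labelling, which gives (P1).

For (P2), we check that (5) satisfies every clause whose variables mention only elements of $D$.

- The clauses (1) hold because $r_{d+1}(a)=0$ and $r_j(a)<L\,r_{j+1}(a)+L$.
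- If the first two literals of (2) are false, then $r_j(c)\le L\,r_{j+1}(a)+t-1\le r_j(b)$. Hence $r_{j-1}(b)\ge L\,r_j(c)$, and the third literal is true.
- The first two clauses of (3) hold because $1\le f(c)\le W$. For the last, suppose that $z_t(a,c,b-1)$ is true and $z_t(a,c,b)$ is false. Then $f(c)=b$ and $x^0_t(a,c)$ is false. So $r(b)<r(c)\le L\,r_1(a)+t-1$, and $x^0_{t-1}(a,b)$ is false.

For (P3), take an optimal labelling. Together with the new variable, at most $6w<W$ elements are mentioned. Give each new element the rank $\Phi(\rho)-1$ and a pointer to an unmentioned element. An old element that points to a new one has a larger rank, so this is a labelling. Assign the variable by (5), or arbitrarily if it is ignored. ∎

The next lemma says that each digit of the potential is witnessed by a variable at a nearby position. Digits are in base $L$, and digit $j$ has weight $L^j$.

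**Lemma 3.** *Let $|\rho|\le w$ and $0\le\Phi(\rho)<R$. Let $t$ be digit $j$ of $\Phi(\rho)$, and suppose that $t+2w<L$. Then $\rho$ assigns a variable of level $j$ whose position is in $\{t+1,\dots,t+2w\}$.*

*Proof.* Take an optimal labelling, and let $\mu=\lfloor\Phi(\rho)/L^j\rfloor$, the least value of $r_j$ on $D$. Since $|D|\le2w$, some $\mu+e$ with $1\le e\le2w$ is not a value of $r_j$. Add $L^j$ to the rank of every $a$ with $r_j(a)<\mu+e$.

As $t+e<L$, there is no carry. Only digit $j$ changes, and its new values lie in $\{t+1,\dots,t+e\}$. Because $\mu+e$ was unused, all comparisons ($<$, $=$, $>$) between values of $r_j$ are preserved. The same then holds for every $r_i$, since the other digits do not change. So we still have a labelling, and its least rank is larger. By optimality, it disagrees with $\rho$.

By (5), $x^i_{t'}(a,b)$ is true exactly when either $r_{i+1}(b)>r_{i+1}(a)$, or these two numbers are equal and digit $i$ of $r(b)$ is at least $t'$. Its value can therefore change only if $i=j$ and $t<t'\le t+e$. The value of $z_{t'}(a,c,i)$ can change only if that of $x^0_{t'}(a,c)$ does. Hence $\rho$ assigns a variable of the required kind. ∎

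### 2.5 From a circuit to a list

We now extract from a circuit a list of small partial assignments that does not depend on $\boldsymbol\pi$.

A *pattern* is a partial assignment of the $|V|m$ copies. The *density* of a set of complete assignments of the copies is its probability under the uniform distribution. Put $\delta=2^{-5w^2}$.

We first prove the weak form of the robust sunflower lemma [19, 20] that we need. Its last step, which handles signs, is as in [15].

**Lemma 4.** *Let $\mathcal T$ be a nonempty family of patterns of the same size $k\le2w$. Suppose that each pattern $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal T|$ of them. Then the assignments that satisfy no member of $\mathcal T$ have density at most $\delta$.*

*Proof.* Put each literal into a set $\Gamma$ independently with probability $\gamma=1/(10w^2)$, so that $\gamma\kappa=4w$. Let $X$ count the members of $\mathcal T$ contained in $\Gamma$. Grouping the pairs $\tau,\tau'$ by $\tau$ and $\tau\cap\tau'$ gives

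$$\frac{\mathbb E X^2}{(\mathbb E X)^2}=\frac1{|\mathcal T|^2}\sum_{\tau,\tau'}\gamma^{-|\tau\cap\tau'|}\le\Bigl(1+\frac1{\gamma\kappa}\Bigr)^k\le e^{1/2}<2.$$

So $X>0$ with probability at least $1/2$. The union of $5w^2$ independent such sets contains each literal independently with probability at most $1/2$. Hence a set that contains each literal independently with probability $1/2$ contains a member of $\mathcal T$ with probability at least $1-\delta$.

Now, one variable $v$ at a time, replace the two independent choices for $v$ and $\overline v$ by a uniform choice of exactly one of them. No pattern contains both literals. So, given all the other choices, the event of containing a member is either certain, impossible, "$v$ is chosen", "$\overline v$ is chosen", or "at least one is chosen". In no case does the replacement lower its probability. At the end, the set is a uniform assignment. ∎

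Let $Y$ be a set of complete assignments. A pattern is *present* in $Y$ if some member of $Y$ satisfies it, and *absent* otherwise. Call $Y$ *clean* if, for each present pattern of size at most $3w$, the members of $Y$ that satisfy it have density greater than $\delta$.

Any set can be *cleaned* by repeatedly deleting all the members that satisfy an offending pattern. Each pattern is used at most once, and by (4) there are at most $2^{3w^2}$ of them. Cleaning thus removes density at most $2^{-2w^2}$.

Let $\rho$ be present, with $|\rho|\le w$. An *obstruction* of $\rho$ is an inclusion-minimal pattern $\tau$, on at most $2w$ variables outside $\rho$, such that $\rho\cup\tau$ is absent. Obstructions are nonempty.

The *canonical* patterns of $Y$ are defined inductively. The empty pattern is canonical. If $\rho$ is canonical and present, $|\rho|\le w$, and $\tau$ is an obstruction of $\rho$, then $\rho\cup\tau'$ is canonical for every $\tau'$ with the same variables as $\tau$.

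**Lemma 5.** *A clean set has at most $(4\kappa)^k$ canonical patterns of size $k$.*

*Proof.* We first show that a present $\rho$ with $|\rho|\le w$ has at most $\kappa^k$ obstructions of size $k$. Suppose that their family $\mathcal O$ is larger. Choose an inclusion-maximal pattern $Z$ that is contained in at least $\kappa^{-|Z|}|\mathcal O|$ members of $\mathcal O$. One exists, since the empty pattern qualifies. Then $|Z|\le k$, so more than one member contains $Z$, and hence $|Z|<k$.

By maximality, $\mathcal T=\{\tau\setminus Z: Z\subseteq\tau\in\mathcal O\}$ satisfies the hypothesis of Lemma 4. By the minimality of obstructions, $\rho\cup Z$ is present, so the members of $Y$ that satisfy it have density greater than $\delta$. None of them satisfies a member of $\mathcal T$. This contradicts Lemma 4.

The number $a_k$ of canonical patterns of size $k$ therefore satisfies $a_0=1$ and $a_k\le\sum_{i=1}^k(2\kappa)^ia_{k-i}$. Induction gives $a_k\le(4\kappa)^k$. ∎

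**Lemma 6.** *Suppose that a monotone circuit of size $s\le2^{w-2}$ is correct for level $d$ on $\sigma$. Then there is a list of at most $4s$ partial assignments of $V$, each of size at most $w$, with the following property. For every $\boldsymbol\pi$ and every potential $\Phi$ for $F_{\boldsymbol\pi}$, the list has a subsequence $\rho_0,\dots,\rho_k$ such that*

$$\rho_0=\emptyset,\qquad \Phi(\rho_{i+1})\ge\Phi(\rho_i)-2w\quad(0\le i<k),\qquad \Phi(\rho_k)<2w.$$

*Proof.* Replace every input other than a positive selector literal by 0. We define a clean set $Y_g$ for each node $g$:

- if $g$ is an input or a constant, clean $\{y:g(\alpha_y)=0\}$;
- if $g=g_1\wedge g_2$, clean $Y_{g_1}\cup Y_{g_2}$;
- if $g=g_1\vee g_2$, clean $Y_{g_1}\cap Y_{g_2}$.

By induction, $Y_g$ contains every $y$ with $g(\alpha_y)=0$ that is not deleted in any cleaning. The circuit rejects every $\alpha_y$. So the set at the output has density at least $1-s2^{-2w^2}>1-2^{-2w}$, and every pattern of size at most $2w$ is present in it.

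*The list.* Choose $p:V\to[m]$ uniformly. Call a pattern *visible* if it uses only copies chosen by $p$. A pattern of size $k$ is visible with probability at most $m^{-k}=(8\kappa)^{-k}$.

Consider the pairs $(g,\rho)$ where $\rho$ is a visible canonical pattern of $Y_g$. By Lemma 5, their expected number is at most $s\sum_{k\ge0}2^{-k}=2s$. The expected number with $|\rho|>w$ is at most $s2^{-w}\le1/4$. By Markov's inequality, we can fix $p$ so that there are at most $4s$ pairs and all of them have $|\rho|\le w$.

Identify visible patterns with partial assignments of $V$. List the patterns of these pairs node by node, placing each gate before the nodes that feed it. This list does not depend on $\boldsymbol\pi$.

*The subsequence.* Fix $F=F_{\boldsymbol\pi}$ and $\Phi$. Call one of the pairs $(g,\rho)$ a *state* if $g(\alpha_{F,p})=1$, $\rho$ is present in $Y_g$, and $\rho$ has no visible obstruction in $Y_g$. In a state,

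$$\text{every visible extension of $\rho$ by at most $2w$ variables is present in }Y_g, \tag{6}$$

since an absent extension would contain a visible obstruction. The output node with the empty pattern is a state.

It is enough to show that, from a state $(g,\rho)$ with $\Phi(\rho)\ge2w$, we can move to a state $(g',\rho')$ where $g'$ feeds $g$ and $\Phi(\rho')\ge\Phi(\rho)-2w$. The circuit is acyclic, so these moves must end, and they end with a potential below $2w$. In such a state, (P3) can be applied up to $2w$ times in succession, starting from $\rho$.

The node $g$ is not the constant 0, since it accepts $\alpha_{F,p}$. It is not the constant 1, whose set is empty. Suppose that it is a selector. Then it selects the visible copy of a clause $C\in F$, and all members of $Y_g$ falsify that copy. Extend $\rho$ to the variables of $C$ by (P3). The extension has nonnegative potential, and by (6) it falsifies $C$. This contradicts (P2). So $g$ is a gate.

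We maintain a visible pattern $\beta$, initially $\rho$. To *explore* a node $g'$ that feeds $g$, start with $\rho'=\emptyset$ and repeat the following while $\rho'$ is present in $Y_{g'}$ and has a visible obstruction $\tau$ there:

- use (P3) to extend $\beta$ to the variables of $\tau$ that it does not yet assign;
- add to $\rho'$ the values of $\beta$ on the variables of $\tau$.

The pattern $\rho'$ remains visible, canonical and contained in $\beta$. At each iteration, $\rho'\cup\tau$ is also visible and canonical, so it has size at most $w$. An exploration therefore adds at most $w$ variables to $\beta$. When it ends, $\rho'$ is absent or has no visible obstruction.

If $g$ is a disjunction, explore one of its two arguments that accepts $\alpha_{F,p}$. If $g$ is a conjunction, both arguments accept, and we explore them in turn with the same $\beta$.

By (6), the final $\beta$ is present in $Y_g$. By the definition of $Y_g$, it is present in $Y_{g'}$ for some explored $g'$. The pattern $\rho'\subseteq\beta$ found for this node is then present, so $(g',\rho')$ is a state. Finally, $\Phi(\rho')\ge\Phi(\beta)\ge\Phi(\rho)-2w$ by (P1) and (P3). ∎

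### 2.6 Words that contain every order

For permutations $\boldsymbol\pi=(\pi_d,\dots,\pi_0)$ of $[n]$, let $E(\boldsymbol\pi)$ be the word whose letters are the tuples $(\pi_d(i_d),\dots,\pi_0(i_0))$, taken in the lexicographic order of $(i_d,\dots,i_0)$. For $d=1$, it runs through the inner stations in the order $\pi_0$ once for each outer station, and takes the outer stations in the order $\pi_1$.

Let $\mathrm{occ}(E,u)$ be the largest $k$ such that the concatenation of $k$ copies of $E$ is a subsequence of the word $u$.

**Lemma 7.** *For every word $u$ over $[n]^{d+1}$ and independent uniform permutations,*

$$\mathbb E\ \mathrm{occ}(E(\boldsymbol\pi),u)\le(17/n^2)^{d+1}\,|u|.$$

*Proof.* Let $d=0$. Cut $u$ into blocks of length $b=n^2/16$, the last one possibly shorter. There are at most $16|u|/n^2$ cuts, and each is crossed by at most one of the successive occurrences. A block of length $b'\le b$ contains at most $b'/n$ occurrences. It contains one with probability at most

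$$\binom bn\Big/n!\ \le\ \frac{b^n}{(n!)^2}\ \le\ \Bigl(\frac{e^2}{16}\Bigr)^n\ \le\ \frac1n.$$

So the occurrences inside blocks contribute at most $|u|/n^2$ in expectation.

Let $d\ge1$, and put $E'=E(\pi_{d-1},\dots,\pi_0)$. For $a\in[n]$, let $u_a$ be the subword of letters with first coordinate $a$, with that coordinate removed. Match $E'E'\cdots$ greedily in $u_a$, and mark each letter that completes a copy of $E'$. This makes $\mathrm{occ}(E',u_a)$ marks.

Every interval of $u_a$ that has $E'$ as a subsequence contains a mark. Indeed, the greedy search that starts after the last earlier mark, or at the beginning if there is none, finishes by the end of the interval.

Let $u^*$ be the word formed by the first coordinates of all marked letters, in the order of $u$. By the last observation, $\mathrm{occ}(E(\boldsymbol\pi),u)\le\mathrm{occ}(E(\pi_d),u^*)$. The word $u^*$ does not depend on $\pi_d$. The case $d=0$ and the induction hypothesis give

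$$\mathbb E\ \mathrm{occ}(E(\boldsymbol\pi),u)\le\frac{17}{n^2}\,\mathbb E|u^*|\le\frac{17}{n^2}\sum_a\Bigl(\frac{17}{n^2}\Bigr)^d|u_a|=\Bigl(\frac{17}{n^2}\Bigr)^{d+1}|u|.\qquad∎$$

### 2.7 The size bound

Take a correct monotone circuit of size $s$. If $s>2^{w-2}\ge N^{2d+3}/4$, there is nothing to prove. Otherwise, take the list of Lemma 6.

Replace each $\rho$ in the list by all the tuples $(a_d,\dots,a_0)\in[n]^{d+1}$, in any order, such that for every $j$, $\rho$ assigns a variable of level $j$ at a vertex of station $a_j$. Reverse the resulting word and call it $u$. It does not depend on $\boldsymbol\pi$, and

$$|u|\le4s\,w^{d+1}.$$

We claim that every $E(\boldsymbol\pi)$ is a subsequence of $u$. Fix $\boldsymbol\pi$, the potential $\Phi$ of Section 2.4, and the subsequence $\rho_0,\dots,\rho_k$ given by Lemma 6. To each $(i_d,\dots,i_0)\in[n]^{d+1}$ attach the *window*

$$[\theta,\ \theta+2w),\qquad\text{where }\ \theta=\sum_{j=0}^d q_{i_j}L^j.$$

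The windows are disjoint, lie in $[0,R)$, and are ordered lexicographically by their tuples.

The potential starts at $R$, ends below $2w$, and falls by at most $2w$ at a time. So the first $\rho_i$ whose potential is below $\theta+2w$ has its potential in the window of $\theta$. These first visits are distinct and occur in decreasing order of $\theta$.

At the first visit to the window of $(i_d,\dots,i_0)$, digit $j$ of the potential is a number $t$ with $q_{i_j}\le t<q_{i_j}+2w$. Thus $t+2w<L$. By Lemma 3, the assignment contains a variable of level $j$ at a position between $q_{i_j}+1$ and $q_{i_j}+4w$, that is, in station $\pi_j(i_j)$. This holds for every $j$, so the assignment contributes the letter $(\pi_d(i_d),\dots,\pi_0(i_0))$. After reversal, these letters spell $E(\boldsymbol\pi)$, which proves the claim.

Lemma 7 now gives $1\le(17/n^2)^{d+1}|u|$. With (4),

$$s\ \ge\ \frac14\Bigl(\frac{n^2}{17w}\Bigr)^{d+1}=\ \Omega\Bigl(\frac{N^{2d+2}}{(\log N)^{27(d+1)}}\Bigr).$$

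Together with Section 2.2, this proves part 2 of the theorem. ∎

## 3 Concluding remarks

The layered simulation of the iterated failed literal rule pays one factor $N$ for the formula, one for the steps of a probe, one for the choice of the probed literal, and one for the rounds. We have shown that, up to logarithms, all four are necessary in the worst case when the order of the inferences is fixed before the partial assignment is known. This remains true if the simulation may make sound inferences that the rule itself would miss.

Unit resolution that is free to choose its order needs only size $O(N^2)$ for the same task. The formula of Section 2.1 can be read as a monotone circuit with feedback, evaluated at its least fixed point. At every fixed level, removing this feedback can nearly square the size.

We have not tried to optimize the logarithmic factor, and we do not know whether it can be removed. The proof says nothing about circuits with negations.

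## References

1. O. Bailleux. Reified unit resolution and the failed literal rule. arXiv:1011.2898, 2010.
2. O. Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC TR99-041, 1999.
3. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009; arXiv:0905.3757.
4. P. Kučera, P. Savický. Bounds on the size of PC and URC formulas. arXiv:2001.00819, 2020.
5. M. Järvisalo, J. H. Korhonen. Conditional lower bounds for failed literals and related techniques. SAT 2014.
6. C. Berkholz. The propagation depth of local consistency. arXiv:1406.4679, 2014.
7. M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.
8. S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267, 2024.
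9. B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.
10. R. L. Rivest. The necessity of feedback in minimal monotone combinational circuits. *IEEE Transactions on Computers*, 1977.
11. M. D. Riedel, J. Bruck. Cyclic Boolean circuits. *Discrete Applied Mathematics*, 2012.
12. M. L. Bonet, N. Galesi. Optimality of size-width tradeoffs for resolution. *Computational Complexity*, 2001.
13. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.
14. A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 2020.
15. S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. ITCS 2022.
16. D. J. Kleitman, D. J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. *Journal of Combinatorial Theory A*, 1976.
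17. D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. WADS 2023.
18. V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 1964. For the vertex-disjoint form, see F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*, 1992, Section 3.2.
19. B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 2014.
20. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
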